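# Self-Consistent Capacity Constraints and the Separation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lodi, Ralphs and Woeginger write the separation problem for a class of valid inequalities as a bilevel program in which each right-hand side is the minimum of the left-hand side over the closure of the class itself. The rounded and bin packing capacity constraints for vehicle routing need not meet this circular requirement. We ask how hard separation becomes when the rounded constraints are strengthened just enough to meet it, with each right-hand side still counting a whole number of vehicles. There is a unique weakest such strengthening. It is reached by repeatedly minimizing every left-hand side over the current relaxation and rounding up.

We prove that, with demands written in binary, separation over the resulting closure is EXPTIME-complete, already for feasible instances with three vehicles and one unit of spare capacity. For $n$ customers, its deterministic time complexity is $2^{\Theta(n)}$ up to polynomial factors, without any unproved hypothesis, and the strengthening can take $2^{\Theta(n)}$ rounds. With at most two vehicles, or with no spare capacity, $2n$ rounds produce the best possible right-hand sides, and separation lies in $\Sigma_2^P$.

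## 1 Introduction

We consider the *Capacitated Vehicle Routing Problem* (CVRP) with depot $0$, customers $N=\{1,\dots,n\}$, positive integer demands $d_i$, and $k$ vehicles of integer capacity $K$. All numbers are written in binary. Let $E$ be the edge set of the complete graph on $N\cup\{0\}$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. We denote by $\mathcal D\subseteq\mathbb R^E$ the polytope

$$x(\delta(\{0\}))=2k,\qquad x(\delta(\{i\}))=2,\qquad 0\le x_{ij}\le 1,\qquad 0\le x_{0i}\le 2\qquad (i,j\in N).$$

Writing $h_x(S)=x(\delta(S))/2$, the capacity constraints, or *generalized subtour elimination constraints* (GSECs), are

$$h_x(S)\ \ge\ b(S)\qquad \forall\,\emptyset\ne S\subseteq N, \tag{1}$$

where $b(S)$ is a lower bound on the number of vehicles that visit $S$. Each choice of $b$ defines a class of inequalities. Its *closure* $\mathcal P(b)$ is the set of points of $\mathcal D$ that satisfy (1).

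Lodi et al. [2014] model separation as a bilevel program. The upper level selects a left-hand side, and the lower level obtains the right-hand side by minimizing over the closure. For GSECs, their lower level (equation (10) in their paper) reads

$$b(S)=\min_{x\in\mathcal P(b)}h_x(S)\qquad\forall\,\emptyset\ne S\subseteq N. \tag{2}$$

They point out the circularity of optimizing over the closure. When they turn to GSECs, they use a bin packing problem as the lower level instead, and prove that finding a most violated inequality is then $\Sigma_2^P$-hard.

In this paper, we keep (2) and treat it as an equation for $b$. We call an integer-valued solution *self-consistent*. Among the self-consistent functions with $b(S)\ge d(S)/K$ there is a smallest one, $b^*$. How hard is it to separate over $\mathcal P(b^*)$?

One might expect this class to be the easier of the two, since $b^*$ comes from linear programming and rounding alone. Our main result is that its separation problem is EXPTIME-complete, even when $k=3$ and $d(N)=3K-1$. Hence this relaxation provably has no polynomial-time separation algorithm, although the decision version of the CVRP itself is in *NP*. We also show that the phenomenon disappears if one removes either the third vehicle or the single unit of spare capacity.

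### 1.1 Exponential Time and Alternation

The class EXPTIME consists of the languages decidable in deterministic time $2^{\ell^{O(1)}}$ on inputs of length $\ell$. It contains PSPACE and therefore the whole polynomial hierarchy. We use two classical results.

- Chandra et al. [1981] showed that, for a polynomial $s(\ell)\ge\ell$, every language decidable in time $2^{O(s(\ell))}$ is accepted by an alternating Turing machine in space $O(s(\ell))$. They also showed that alternating polynomial time equals PSPACE.
- By the time hierarchy theorem of Hartmanis and Stearns [1965], some language is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$.

### 1.2 Separation and Fixed-Point Problems

The *membership problem* asks whether a given point $\hat x$ lies in a closure. The *separation problem* also asks for a violated inequality when it does not. Our lower bounds hold for membership, and statements that place separation in a complexity class refer to non-membership.

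Separation is *NP*-hard for Chvátal-Gomory cuts [Eisenbrand, 1999], split cuts [Caprara and Letchford, 2003], rounded capacity constraints [Diarrassouba, 2017] and comb inequalities [Finet and Drouin-Touchette, 2026]. The theorem of Lodi et al. [2014] reaches the second level of the hierarchy. All these results exclude efficient algorithms only if $P\ne NP$.

Related fixed-point problems have been studied in other fields. Bordeaux et al. [2011] showed that computing the fixed point of integer bound propagation is *NP*-hard. Gawlitza and Monniaux [2012] proved a $\Pi_2^P$-completeness result for program invariants with an explicit list of left-hand sides. Closest in spirit are the EXPTIME-completeness theorems of Kolaitis and Panttaja [2003] for existential pebble games and of Berkholz [2012] for resolution width. From that line of work we take the idea of viewing a restricted derivation as a game and deducing unconditional bounds from the time hierarchy theorem. The additional difficulty here is that the graph is complete and the formulation is fixed, so the game must be encoded in the demands alone.

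### 1.3 Overview

Section 2 constructs $b^*$ and proves a basic lemma about it. Section 3.1 identifies the cases in which $b^*$ is a known function. Section 3.2 states the main theorem and its consequences, and Section 3.3 considers stopping the strengthening early. The main theorem is proved in Section 4, and Section 5 concludes.

## 2 Self-Consistent Right-Hand Sides

### 2.1 Classes of GSECs

A *plan* is a partition of $N$ into $k$ nonempty parts, each of demand at most $K$. We consider only feasible instances, and a plan may be regarded as part of the input. For disjoint $S,T\subseteq N$, let $x(S:T)$ be the total value of the edges between them. Every $x\in\mathcal D$ satisfies

$$h_x(\{i\})=1,\qquad h_x(N)=k,\qquad h_x(S\cup T)=h_x(S)+h_x(T)-x(S:T). \tag{3}$$

If $x$ describes a set of routes, then $h_x(S)$ counts the maximal stretches of consecutive customers from $S$.

Three standard choices for $b(S)$ are

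$$\lceil d(S)/K\rceil\ \le\ \mathrm{bin}(S)\ \le\ R(S).$$

Here $\mathrm{bin}(S)$ is the number of bins of size $K$ needed to pack $S$. The bound $R(S)$, due to Cornuéjols and Harche [1993], is the least number of parts meeting $S$ in any plan. Since each route can be reordered, $R(S)$ is the minimum of $h_x(S)$ over the CVRP solutions. Thus $R$ is the largest valid choice, and it is self-consistent.

The other two choices need not be self-consistent. Take $k=2$, $K=3$ and demands $1,1,2,2$. The set $S$ of the first two customers fits into one bin. Suppose that $x$ lies in either closure and has $h_x(S)=1$. The constraints for $S\cup\{3\}$ and $S\cup\{4\}$ force $x(S:N\setminus S)=0$. Then (3) gives the contradiction $2=1+h_x(\{3,4\})\ge3$.

### 2.2 The Weakest Solution

Let $b^0(S)=\lceil d(S)/K\rceil$, and define

$$\mathcal P^t=\mathcal P(b^t),\qquad b^{t+1}(S)=\Big\lceil\min_{x\in\mathcal P^t}h_x(S)\Big\rceil . \tag{4}$$

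We call one application of (4) a *round*. For an integer $j$, we have $b^{t+1}(S)\le j$ if and only if some $x\in\mathcal P^t$ has $h_x(S)\le j$.

**Proposition 1** *We have $b^0\le b^1\le\dots\le R$, and the sequence is constant after at most $k2^n$ rounds. Its limit $b^*$ is the smallest self-consistent function that is at least $d(\cdot)/K$.*

**Proof.** Since $h_x\ge b^t$ on $\mathcal P^t$, we have $b^{t+1}\ge b^t$. Let $b\ge d(\cdot)/K$ be self-consistent, so that $b\ge b^0$. If $b\ge b^t$, then $\mathcal P(b)\subseteq\mathcal P^t$, and (2) together with the integrality of $b$ gives $b\ge b^{t+1}$. Hence every such $b$, including $R$, bounds the whole sequence. As $R\le k$, at most $k2^n$ rounds change a value. In the limit,

$$b^*(S)\le\min_{x\in\mathcal P(b^*)}h_x(S)\le\Big\lceil\min_{x\in\mathcal P(b^*)}h_x(S)\Big\rceil=b^*(S),$$

which is (2). ■

We call the inequalities (1) with $b=b^*$ the *iterated GSECs*, and write $\mathcal P^*=\mathcal P(b^*)$. A round consists of fewer than $2^n$ linear programs of size $2^{O(n)}$. We can therefore compute $b^*$, and separate or optimize over $\mathcal P^*$, in time $2^{O(n)}L^{O(1)}$, where $L$ is the length of the input.

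### 2.3 Proofs of Validity

On $\mathcal D$ we have $h_x(S)=|S|-x(E(S))$, where $E(S)$ is the set of edges inside $S$. Each step of (4) is thus a Chvátal-Gomory step. In other words, $b^*(S)$ is the best right-hand side with a cutting plane proof from $\mathcal P^0$ in which every derived inequality is again a GSEC.

The next lemma describes what such proofs accomplish. For an integer $1\le j<k$, we say that $x$ *isolates* $A\subseteq N$ *with $j$ vehicles* if $h_x(A)=j$ and $h_x(N\setminus A)=k-j$.

**Lemma 1** *Let $1\le j<k$ be an integer, let $S\ne\emptyset$, and let $t\ge n-|S|$. If some $x\in\mathcal P^t$ has $h_x(S)\le j$, then some $A\supseteq S$ is isolated with $j$ vehicles by a point of $\mathcal P^{\,t-|A\setminus S|}$.*

**Proof.** We use induction on $n-|S|$. Since $h_x(N)=k$, we have $S\ne N$ and so $t\ge1$. If $h_x(S)=j$ and $x(S:N\setminus S)=0$, then $x$ isolates $S$ by (3). Otherwise, some $i\notin S$ satisfies

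$$b^t(S\cup\{i\})\le h_x(S\cup\{i\})=h_x(S)+1-x(S:\{i\})<j+1 .$$

Thus $b^t(S\cup\{i\})\le j$, and some $x'\in\mathcal P^{t-1}$ has $h_{x'}(S\cup\{i\})\le j$. The induction hypothesis applies to $S\cup\{i\}$ and $x'$. ■

## 3 The Complexity of Separation

### 3.1 Two Vehicles or No Spare Capacity

In three situations the iteration ends quickly, at the best possible bound.

**Proposition 2** *If $k\le2$ or $d(N)=kK$, then $b^{2n}=b^*=R$. For every feasible instance, the iteration (4) also reaches $R$ within $2n$ rounds if it is started from $b^0=\mathrm{bin}$.*

**Proof.** With either start, the sequence is nondecreasing and bounded by $R$, and Lemma 1 holds with the same proof. Let $j=b^{2n}(S)$. We must show $R(S)\le j$, so we may assume $j<k$.

Some $x\in\mathcal P^{2n-1}$ has $h_x(S)\le j$. By Lemma 1, a point of $\mathcal P^n$ isolates some $A\supseteq S$ with $j$ vehicles. It suffices to split $A$ into $j$, and $N\setminus A$ into $k-j$, nonempty sets of demand at most $K$.

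If $k=2$, then both sets have demand at most $K$, because $\mathcal P^n\subseteq\mathcal P^0$. If we start from $\mathrm{bin}$, then $\mathrm{bin}(A)\le j\le|A|$ and $\mathrm{bin}(N\setminus A)\le k-j\le|N\setminus A|$, so the required splits exist.

Finally, let $d(N)=kK$. Any set isolated with $j'$ vehicles by a point of $\mathcal P^0$ then has demand exactly $j'K$. Applying Lemma 1 with $j+1,\dots,k-1$ in turn gives a chain $A=A_j\subset A_{j+1}\subset\dots\subset A_{k-1}$ of such sets. The lemma remains applicable, because the round index drops by one for each added customer and starts at $n$. With $A_k=N$, the successive differences split $N\setminus A$ into $k-j$ sets of demand $K$. The same argument, started from $N\setminus A$, splits $A$. ■

A point $\hat x\in\mathcal D$ lies outside $\mathcal P(R)$ if and only if there is a set $S$ such that every plan has more than $h_{\hat x}(S)$ parts meeting $S$. In the cases of Proposition 2, separation is therefore in $\Sigma_2^P$.

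### 3.2 Three Vehicles and One Unit of Spare Capacity

The first case not covered by Proposition 2 is already as hard as the general problem.

**Theorem 1** *The following hold for feasible CVRP instances with $k=3$, $d(N)=3K-1$, and numbers written in binary.*

*(a) Membership in $\mathcal P^*$ is EXPTIME-complete, even for half-integral points of $\mathcal P^0$.*

*(b) There is a constant $\gamma>0$ such that no deterministic algorithm decides this membership problem in time $2^{\gamma n}L^{O(1)}$.*

*(c) There is an infinite family of instances on which $2^{\Omega(n)}$ rounds are needed to reach $\mathcal P^*$.*

*(d) Deciding whether $b^*(S)=1$ for a given set $S$ is EXPTIME-complete. For costs $c\in\{0,1\}^E$, it is EXPTIME-hard to distinguish whether $\min_{x\in\mathcal P^*}c^\top x$ is $0$ or at least $1$.*

Parts (b) and (c) match the upper bounds of Section 2.2, up to the constant in the exponent. The proof is given in Section 4. We first discuss some consequences.

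**Corollary 1** *The iterated GSECs cannot be separated in polynomial time. Unless PSPACE = EXPTIME, their separation problem cannot be reformulated in polynomial time as a mixed integer linear program, or as a multilevel linear program in binary variables with any number of levels.*

**Proof.** The first statement follows from Theorem 1(b). The decision version of mixed integer linear programming is in *NP*. A multilevel program in binary variables can be solved by backtracking in polynomial space. Either reformulation would therefore put an EXPTIME-complete problem in PSPACE. ■

The theorem extends to every fixed $k\ge3$, with $d(N)=kK-1$, by adding customers of demand $K$ and one vehicle for each. For such a customer $z$, the constraints for the pairs $\{z,i\}$ force $x_{0z}=2$. The remaining coordinates then go through the same iteration as before.

The slow convergence in part (c) comes from restricting the derivation to GSECs. In our instances every demand is at most $K-2$, so the constraint for $N\setminus\{i\}$ reads $4-x_{0i}\ge3$, and $\mathcal P^0\subseteq[0,1]^E$. Eisenbrand and Schulz [2003] showed that a polytope in $[0,1]^D$ has Chvátal rank $O(D^2\log D)$. Unrestricted Chvátal-Gomory cuts thus reach the integer hull of the same instances in $O(n^4\log n)$ rounds.

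Proposition 2 gives two further contrasts. Adding a single customer of demand one to these instances brings the number of rounds down to at most $2n+2$. Also, starting from the *NP*-hard bin packing bound leads to a closure with separation in $\Sigma_2^P$, whereas starting from the easily computed rounded bound leads to an EXPTIME-complete one.

### 3.3 Stopping Early

One might expect each round to add a level of the polynomial hierarchy. This does not happen.

**Proposition 3** *For fixed $t$, non-membership in $\mathcal P^t$ is in NP. If $t$ is part of the input and written in unary, then membership in $\mathcal P^t$ is PSPACE-complete, even for $k=3$ and $d(N)=3K-1$.*

**Proof.** For fixed $t$ we use the usual certificate for cuts of bounded rank [Chvátal, 1973]. A bound $b^0(S)\ge j$ can be checked directly. For $t\ge1$, the bound $b^t(S)\ge j$ follows by linear programming and rounding from $\mathcal D$ and at most $|E|$ of the GSECs defining $\mathcal P^{t-1}$. Certifying these recursively gives a certificate of size $n^{O(t)}$.

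For $t\ge1$, a point $x\in\mathcal D$ lies in $\mathcal P^t$ if and only if for every $S$ there is an $x'\in\mathcal P^{t-1}$ with $h_{x'}(S)\le\lfloor h_x(S)\rfloor$. We may take $x'$ to be a vertex, which has size polynomial in $n$. This recursion runs in alternating polynomial time. Hardness is proved at the end of Section 4. ■

## 4 Proof of Theorem 1

The reduction starts from the following game.

> **Problem:** SURVIVAL
>
> **Instance:** A Boolean circuit $\Phi(\sigma,a,\tau)$, where $\sigma,\tau\in\{0,1\}^m$ are *positions* and $a\in\{0,1\}$. The triples accepted by $\Phi$ are called *moves*. One move $(\sigma_0,a_0,\tau_0)$ is given.
>
> **Question:** Play starts at $\tau_0$. At position $\sigma$, the leader names a bit $a$, and the follower must go to a position $\tau$ such that $(\sigma,a,\tau)$ is a move. Can the follower continue forever?

Let $\mathcal W_0=\{0,1\}^m$. Let $\mathcal W_{t+1}$ consist of the positions $\sigma$ that have, for both values of $a$, a move $(\sigma,a,\tau)$ with $\tau\in\mathcal W_t$. These sets decrease with $t$, and the answer is YES if and only if $\tau_0$ lies in all of them. The size $|\Phi|$ counts inputs as well as gates.

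This game simulates alternating machines in the standard way. Fix a one-tape alternating machine that runs in space $s(\ell)\ge\ell$, and in which every nonhalting configuration has two successors. Positions are configurations, encoded with a constant number of bits per cell. The leader's bit selects the successor of an existential configuration, and the follower selects the successor of a universal one. An accepting configuration has no move, and a rejecting one moves to itself. An extra position $\sigma_0$ moves to the initial configuration $\tau_0$.

Transitions can be checked locally, so $|\Phi|=O(s(\ell))$. The answer is NO exactly when the machine accepts. Since EXPTIME is closed under complement, SURVIVAL is EXPTIME-hard.

The idea of the reduction is as follows. Suppose that one vehicle serves $S$ in a point of $\mathcal P^*$, and let $u\notin S$. Lemma 1 then produces another such set $S'$, disjoint from $S\cup\{u\}$. If both sets have demand $K-1$, the other customers have demand $K+1$, so $S$ and $S'$ do not extend to a plan, and the process may continue from $S'$. We let $S$ encode a position, $u$ the leader's bit, and $S'$ the follower's reply.

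### 4.1 Encoding Moves by Disjoint Sets

There are six *registers* $1,\dots,6$. A *label* is a triple $(p,q,r)$ of distinct registers. It *precedes* the labels $(q,r,s)$ with $s\ne p$. The ground set $Z_1$ has the following elements.

- For every register $q$ and bit $a$, there is a *marker* $u(q,a)$.
- For every register $q$, index $1\le i\le m$ and bit $a$, there is a *tape element* $v(q,i,a)$.
- For every set $\{\lambda,\lambda'\}$ of labels in which neither precedes the other, there is a *conflict element*. This includes the case $\lambda=\lambda'$.

A *record* $\xi$ consists of a label $\lambda=(p,q,r)$ and a move $(\sigma,a,\tau)$. Its *code* $C(\xi)\subseteq Z_1$ consists of

- the markers $u(p,1-a)$, $u(r,0)$ and $u(r,1)$;
- the tape elements $v(p,i,1-\sigma_i)$ and $v(q,i,\tau_i)$ for all $i$;
- the conflict elements of all sets containing $\lambda$.

The code determines the record. We call $\{u(q,0),u(q,1)\}$ the *choice pair* of $\xi$. It is disjoint from $C(\xi)$.

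**Lemma 2** *Let $\xi$ have label $(p,q,r)$ and move $(\sigma,a,\tau)$.*

*(a) If $C(\xi')$ is disjoint from $C(\xi)\cup\{u(q,c)\}$, then the move of $\xi'$ has the form $(\tau,c,\tau')$.*

*(b) Let $F$ be a set of at most two markers that is not the choice pair of $\xi$. There is a bit $c$ such that every move $(\tau,c,\tau')$ belongs to a record whose code is disjoint from $C(\xi)\cup F$.*

**Proof.** (a) The codes share no conflict element, so one label precedes the other. If the label of $\xi'$ preceded $(p,q,r)$, its last register would be $q$, and $C(\xi')$ would contain $u(q,c)$. Hence $\xi'$ has a label $(q,r,s)$. Let $(\sigma',a',\tau')$ be its move. Since $u(q,1-a')\in C(\xi')$, we get $a'=c$. Since $v(q,i,1-\sigma'_i)\in C(\xi')$ and $v(q,i,\tau_i)\in C(\xi)$ for all $i$, we get $\sigma'=\tau$.

(b) Choose $c$ with $u(q,1-c)\notin F$. Among the three registers outside $\{p,q,r\}$, choose a register $s$ with no marker in $F$. Give the move $(\tau,c,\tau')$ the label $(q,r,s)$. The markers of its code are $u(q,1-c)$, $u(s,0)$ and $u(s,1)$, and its tape elements are $v(q,i,1-\tau_i)$ and $v(r,i,\tau'_i)$. None of these lies in $C(\xi)\cup F$. The codes share no conflict element, because $(p,q,r)$ precedes $(q,r,s)$. ■

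### 4.2 Encoding Sets by Demands

We construct the demands in three steps.

**Step 1: recognizing codes.** This step is the usual digit encoding of a circuit as a subset sum problem. There is a circuit of $O(|\Phi|)$ NAND gates that accepts exactly the incidence vectors of codes. For each of the constantly many choices of $\lambda$ and $a$, it reads off $\sigma$ and $\tau$, checks all inputs, and evaluates $\Phi$. We may assume that every input feeds some gate.

For each gate $g$ we introduce three *kinds* $g,g^+,g^-$ of auxiliary elements, with two elements of each kind. Each element of $Z_1$ forms a kind by itself. Let $Z_2$ be $Z_1$ together with the auxiliary elements. For a subset of $Z_2$, let $y_f$ be the number of its elements of kind $f$. For each gate $g$ with inputs $f,f'$ we impose

$$y_f+y_{f'}+2y_g+y_{g^+}=3,\qquad y_{g^+}+y_{g^-}=1, \tag{5}$$

and for the output gate $g$ we also impose $y_g=1$.

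If $y_f,y_{f'}\in\{0,1\}$, then (5) has a unique solution in nonnegative integers. That solution is binary, and $y_g$ is the NAND of $y_f$ and $y_{f'}$. A subset of $Z_2$ therefore satisfies all the equations if and only if it consists of a code and, for each auxiliary kind, the number of elements prescribed by that code. This number is zero or one.

Number the equations. Give each element $z$ the weight $\omega(z)=3\sum_i 11^i\alpha_i$, where $\alpha_i$ is the coefficient of its kind in equation $i$. Form a target $B$ from the right-hand sides in the same way. No left-hand side can exceed $10$, so a subset satisfies the equations if and only if it has weight $B$. All weights and $B$ are positive multiples of $3$. Let $H=\omega(Z_2)$. Since a record exists, $B\le H$.

**Step 2: creating a partition into three sets.** We add nine elements, one for each cell of the magic square

$$(\mu_{ij})=\begin{pmatrix}2&7&6\\9&5&1\\4&3&8\end{pmatrix}.$$

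The triples of distinct entries with sum $15$ are exactly its rows, columns and two diagonals. Cell $(i,j)$ gets the positive weight $10H(100+\mu_{ij})+\eta_{ij}$, where

$$\eta_{11}=\eta_{12}=-1-B,\qquad \eta_{13}=1+2B-H,$$

and all other $\eta_{ij}$ are zero. Let $Z$ be the resulting ground set, and let $\Theta=3150H$. Then $\omega(Z)=3\Theta-1$.

We call $A\subseteq Z$ *full* if $\omega(A)\in\{\Theta-1,\Theta\}$. We say that $A$ *represents* a record $\xi$ if it consists of the first or second column, the code $C(\xi)$, and the prescribed numbers of auxiliary elements. Such a set has weight $\Theta-1$. We need three facts.

*(i) $Z$ has a partition into three full sets, one of which contains all markers.*

The first row together with $Z_2$ has weight $\Theta-1$, and the other two rows have weight $\Theta$.

*(ii) A full set $A'$ that is disjoint from a representing set is itself a representing set.*

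The terms $\eta_{ij}$ and the elements of $Z_2$ contribute at most $4H+3\le5H$ in absolute value to $\omega(A')$. Hence the numbers $100+\mu_{ij}$ of the cells in $A'$ sum to $315$, so these cells form a row, a column or a diagonal. As they avoid a column, they form a column. The third column would give $\omega(A')-\Theta\equiv1\pmod 3$, which is impossible for a full set. For the other two columns,

$$\omega(A')-\Theta=-1+\big(\omega(A'\cap Z_2)-B\big).$$

The bracket is a multiple of $3$, so it is zero, and Step 1 applies.

*(iii) If $A$ represents $\xi$ and $C(\xi')\cap C(\xi)=\emptyset$, then some set disjoint from $A$ represents $\xi'$.*

Take the other of the first two columns. The set $A$ uses at most one of the two elements of each auxiliary kind, so the required auxiliary elements are available.

**Step 3: creating the customers.** In the iteration, any customer can be excluded from the next route, but we want only the markers to influence the game. We therefore replace every other element by a block of customers. Let $z_1,\dots,z_\nu$ be the elements of $Z$ that are not markers, and let $\Lambda_j=100^j\omega(Z)$.

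- Each marker $u$ is a customer of demand $\omega(u)$.
- Block $j$ has eleven *light* customers of demand $3\Lambda_j+2\omega(z_j)$ and twelve *heavy* customers of demand $5\Lambda_j+3\omega(z_j)$.

There are $k=3$ vehicles of capacity

$$K=\Theta+\sum_{j=1}^{\nu}\big(31\Lambda_j+19\,\omega(z_j)\big). \tag{6}$$

Block $j$ has total demand $93\Lambda_j+58\,\omega(z_j)$. Hence $d(N)=3(K-\Theta)+\omega(Z)=3K-1$. The instance has $n=12+23\nu=O(|\Phi|)$ customers and is computed in polynomial time.

Call $S\subseteq N$ *regular* if its numbers of light and heavy customers in each block are either $(2,5)$ or $(7,2)$. The *trace* of a regular set consists of its markers and the elements $z_j$ of the blocks with pattern $(7,2)$. The two patterns contribute $31\Lambda_j+19\omega(z_j)$ and $31\Lambda_j+20\omega(z_j)$, respectively. A regular set $S$ with trace $A$ thus satisfies

$$d(S)=K-\Theta+\omega(A). \tag{7}$$

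Moreover, every set $S$ of demand $K-1$ or $K$ is regular. In each of $d(S)$, $K-1$ and $K$, the terms not involving any $\Lambda_j$ sum to a number in $[0,\Lambda_1)$, and each $\Lambda_j$ has a coefficient between $0$ and $93$. So the coefficients must agree. The only nonnegative integer solutions of $3\alpha+5\beta=31$ are $(2,5)$ and $(7,2)$.

A *game route* is a regular set whose trace represents a record. It has demand $K-1$. Its *position* is the last entry $\tau$ of the move of that record, and its *choice pair* is that of the record. The next lemma summarizes the construction.

**Lemma 3** *Let $S$ be a game route with position $\tau$.*

*(a) Any two customers of the instance lie in the same part of some plan.*

*(b) For each bit $c$ there is a customer $u\notin S$ with the following property. Every set of demand $K-1$ or $K$ that is disjoint from $S\cup\{u\}$ is a game route, and its position $\tau'$ makes $(\tau,c,\tau')$ a move.*

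*(c) Let $\tau\in\mathcal W_{t+1}$, and let $F$ be a set of at most two customers that is not the choice pair of $S$. Then some game route disjoint from $S\cup F$ has its position in $\mathcal W_t$.*

**Proof.** (a) Take the partition in (i). In block $j$, give pattern $(7,2)$ to the part containing $z_j$ and pattern $(2,5)$ to the other two parts. This uses the block exactly, and by (7) it yields a plan. One part contains all markers, and at least two light and two heavy customers from every block. By exchanging customers of equal demand, we can place any two given customers in that part.

(b) Take $u=u(q,c)$ from the choice pair. A set $S'$ as in the statement is regular, and its trace is full by (7). The traces of $S$ and $S'$ are disjoint, because no block has $14$ light customers. Now apply (ii) and Lemma 2(a).

(c) Apply Lemma 2(b) to the markers in $F$ to obtain a bit $c$. Choose a move $(\tau,c,\tau')$ with $\tau'\in\mathcal W_t$. By Lemma 2(b) and (iii), a record with this move is represented by a set $A'$ that avoids the trace of $S$ and the markers in $F$. In each block, $S$ and a regular set with trace $A'$ together need at most nine light and ten heavy customers. Two customers of each sort are spare, so the new set can be chosen disjoint from $S\cup F$. ■

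In particular, the instance is feasible. All demands are at least $3$, so by (a) they are also at most $K-3$.

### 4.3 Fractional Points

Let $S$ be a game route and $T=N\setminus S$, so that $d(T)=2K$. Choose any ordering of $S$, and any ordering of $T$ that begins with the two members of the choice pair. Divide $T$ into *layers* of two consecutive customers. If $|T|$ is odd, the last layer has one customer.

The first vehicle visits $S$ in order. Independently for each layer, a fair coin decides which customer goes to the second vehicle and which to the third. A lone last customer goes to either vehicle with equal probability. Both vehicles visit their customers in the order of $T$, regardless of capacity.

We call the expected incidence vector $x$ of these three routes a *ladder point* of $S$. It lies in $\mathcal D$ and is half-integral. Within $T$, an edge has value $1/2$ if it joins consecutive layers, and value $0$ otherwise.

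**Lemma 4** *Let $x$ be a ladder point of $S$.*

*(a) For $U\subseteq N$, we have $h_x(U)=h_x(U\cap S)+h_x(U\cap T)$. Each term is at least $1$ if its set is nonempty.*

*(b) If $U\subseteq T$ and $h_x(U)<2$, then $|U|\le2$ and $U$ is not the choice pair.*

*(c) For every $U\subseteq S$, some ladder point $x'$ of $S$ has $h_{x'}(U)\le1$. For every $U\subseteq T$, some ladder point $x'$ of $S$ has $h_{x'}(U)\le2$.*

**Proof.** Statement (a) holds for every outcome of the coins.

For (b), note that a set containing both customers of a layer meets two routes in every outcome. So $U$ has at most one customer per layer, and in particular it is not the choice pair. If $U\ne\emptyset$, then at most $|U|-1$ pairs in $U$ lie in consecutive layers. Hence

$$2>h_x(U)=|U|-x(E(U))\ge(|U|+1)/2,$$

and $|U|\le2$.

For (c) with $U\subseteq S$, put $U$ first in the ordering of $S$. For $U\subseteq T$, let $Q$ be the choice pair. Order $T$ as $Q\setminus U$, then $Q\cap U$, then $U\setminus Q$, then the rest. Now $U$ is an interval of the ordering, so each of the two vehicles visits it in at most one stretch. ■

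### 4.4 The Two Directions

**Lemma 5** *If a game route $S$ has its position in $\mathcal W_t$, then all its ladder points lie in $\mathcal P^t$.*

**Proof.** We use induction on $t$, for all game routes simultaneously. Let $T=N\setminus S$. We first establish four bounds for nonempty sets $U$.

1. If $|U|\le2$, then $b^t(U)\le1$.
2. If $U\subseteq S$, then $b^t(U)\le1$.
3. If $U\subseteq T$, then $b^t(U)\le2$.
4. If $F=U\cap T$ has at most two elements and is not the choice pair, then $b^t(U)\le2$.

The first bound holds because $b^t\le R$, and $R(U)=1$ by Lemma 3(a). For $t=0$, the others follow from $d(S)\le K$, $d(T)=2K$ and $d(F)\le K$.

Let $t\ge1$. Since $\mathcal W_t\subseteq\mathcal W_{t-1}$, all ladder points of $S$ lie in $\mathcal P^{t-1}$. Lemma 4(c) then gives the second and third bounds. For the fourth, Lemma 3(c) gives a game route $S'$ that is disjoint from $S\cup F$ and has its position in $\mathcal W_{t-1}$. Its ladder points lie in $\mathcal P^{t-1}$, and $U\subseteq N\setminus S'$. By Lemma 4(c), one of them, say $x'$, has $h_{x'}(U)\le2$. Hence $b^t(U)\le2$.

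Now let $x$ be a ladder point of $S$, and let $U\ne\emptyset$, so that $h_x(U)\ge1$. We apply Lemma 4(a) and (b). If $h_x(U)<2$, then $U$ falls under the first or second bound. If $2\le h_x(U)<3$, then $U$ falls under the third or fourth. If $h_x(U)\ge3$, then $b^t(U)\le R(U)\le3$. In every case $h_x(U)\ge b^t(U)$. ■

**Lemma 6** *If $S$ is a game route and some $x\in\mathcal P^{nt}$ has $h_x(S)\le1$, then the position of $S$ lies in $\mathcal W_t$.*

**Proof.** We use induction on $t$, the case $t=0$ being trivial. Let $t\ge1$, let $\tau$ be the position of $S$, and fix a bit $c$. Take $u$ from Lemma 3(b). By (3), we have $h_x(S\cup\{u\})\le2$.

By Lemma 1, some $A\supseteq S\cup\{u\}$ is isolated with two vehicles by a point $x'\in\mathcal P^{n(t-1)}$. Let $S'=N\setminus A$, so that $h_{x'}(S')=1$. Since $x'\in\mathcal P^0$, we have $d(A)\le2K$ and $d(S')\le K$. As $d(N)=3K-1$, it follows that $d(S')\in\{K-1,K\}$.

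By the choice of $u$, the set $S'$ is a game route whose position $\tau'$ makes $(\tau,c,\tau')$ a move. By induction, $\tau'\in\mathcal W_{t-1}$. This holds for both values of $c$, so $\tau\in\mathcal W_t$. ■

We can now complete the proof of Theorem 1. Let $S_0$ be a game route for the record with label $(1,2,3)$ and move $(\sigma_0,a_0,\tau_0)$, and let $\hat x$ be a ladder point of $S_0$. Both are computed in polynomial time, as is a plan. The point $\hat x$ is half-integral and has $h_{\hat x}(S_0)=1$. It lies in $\mathcal P^0$ by Lemma 5 with $t=0$.

- If the SURVIVAL instance has answer YES, then $\hat x\in\mathcal P^*$ by Lemma 5, and so $b^*(S_0)=1$.
- If it has answer NO, then by Lemma 6 no $x\in\mathcal P^*$ has $h_x(S_0)\le1$. So $\hat x\notin\mathcal P^*$, and $b^*(S_0)\ge2$ by (2).

Together with the upper bound of Section 2.2, this proves (a) and the first statement of (d).

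For the second statement of (d), let $c^\top x=x(S_0:N\setminus S_0)$. In the YES case, $\hat x$ has cost $0$. In the NO case, (3) shows that every $x\in\mathcal P^*$ has

$$c^\top x=h_x(S_0)+h_x(N\setminus S_0)-3\ge2+2-3=1 .$$

For (b), take a language that is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$. It is accepted by an alternating machine in linear space. The reduction maps inputs of length $\ell$ to instances with $n\le C\ell$ customers, for some constant $C$. With $\gamma=1/(2C)$, an algorithm as in (b) would decide the language in time $2^{\ell/2}\ell^{O(1)}$, a contradiction.

For (c), read positions as integers, and let $(\sigma,a,\tau)$ be a move exactly when $\tau=\sigma-1$. Take $\sigma_0=2^m-1$ and $\tau_0=2^m-2$. Then $n=\Theta(m)$, and $\tau_0\in\mathcal W_t$ if and only if $t\le2^m-2$. Hence $\hat x$ lies in $\mathcal P^{2^m-2}$ but not in $\mathcal P^*$. This proves Theorem 1. ■

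Finally, we prove the hardness claim in Proposition 3. Start from an alternating machine that accepts a PSPACE-complete language in polynomial time $\theta$. The resulting SURVIVAL instance has answer YES if and only if $\tau_0\in\mathcal W_{\theta+1}$. By Lemmas 5 and 6, this holds if and only if $\hat x\in\mathcal P^{n(\theta+1)}$. The number of rounds is polynomial and PSPACE is closed under complement, so the claim follows. ■

## 5 Conclusions

We have studied the bilevel formulation of separation with its circular lower level left in place. For capacity constraints, its weakest integer solution above the rounded bound defines a relaxation whose separation problem is EXPTIME-complete. Each step of a derivation is an ordinary rounding argument, but a derivation that stays within the class may have to be exponentially deep. With at most two vehicles or no spare capacity, the same process reaches the bound of Cornuéjols and Harche in linearly many rounds.

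Like the reduction of Lodi et al. [2014], ours uses exponentially large demands. We have not determined the complexity when demands are written in unary, or when the spare capacity is a fixed fraction of $K$. The iteration (4) also makes sense for any class of integral left-hand sides. A natural next case is that of the subtour elimination constraints on a graph that is not complete.
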